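\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Oh}{\mathcal O}

\begin{document}
\title{Many Eigenvalues in Linear Time:\\ An Augmented Subspace Method on Nonnested and Moving Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an augmented subspace method which computes many eigenvalues of a symmetric elliptic Dirichlet problem with the order of work of a single full multigrid solve. The coefficient is bounded, measurable and uniformly elliptic, so curved interfaces are allowed. Linear elements are used on shape regular simplicial meshes whose numbers of elements grow geometrically. The meshes may be nonnested and arbitrarily graded. Suppose that the finest mesh has $N$ elements and that the approximation errors obey the usual geometric bound across the levels. Then, for any fixed $\theta>0$, the first $K$ eigenvalues are obtained to discretization accuracy in $\Oh(N+K^3N^\theta)$ operations in exact arithmetic, and each Ritz function costs $\Oh(N)$ more. The constants depend neither on $K$ nor on the eigenvalue gaps. After a local change of the meshes, the result can be updated without visiting the remaining elements. If quasi-uniform meshes are refitted in a bounded number of layers around a moving Lipschitz interface, the new eigenvalues cost $\Oh(N^{1-1/d}+K^3N^\theta)$ operations in dimension $d$.

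\vskip0.3cm {\bf Keywords.} Augmented subspace method, eigenvalue problem, nonnested meshes, moving mesh, curved interface, optimal complexity.

\vskip0.2cm {\bf AMS subject classifications.} 65N25, 65N30, 65N55, 65Y20.
\end{abstract}

\section{Introduction}

Computations for composite materials often require many eigenvalues of an elliptic operator, and require them again whenever a material interface has moved. For one linear boundary value problem on a mesh with $N$ elements, full multigrid reaches the accuracy of the discretization with $\Oh(N)$ work. The paper of Dang, Xie, Zhao and Zhou \cite{DXZZ} is motivated by the question whether eigenvalue problems can be solved with the same work and storage, whatever the distribution of the eigenvalues.

Multilevel correction methods \cite{CXX,LinXie} alternate linear solves with Rayleigh--Ritz steps on a coarse space augmented by a fine function. They can be run independently for different eigenpairs \cite{XXZ}. The method of \cite{DXZZ} dispenses with nested meshes, which are not available when the meshes move or follow a curved interface. For $K$ eigenvalues these methods need work of order $KN$, and their analysis requires a coarse mesh which is fine enough in relation to the eigenvalue gaps. In \cite{DXZZ}, a uniformly convergent linear solver of linear cost is a further assumption. The recent two-level method of \cite{LiangXu} is insensitive to the gaps inside a cluster, but its rate depends on the gaps at the ends of the cluster.

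A second family of methods builds one reduced space for all low eigenvalues. It includes multilevel substructuring \cite{BL,GG} and the partition of unity method of \cite{HMO}. The result closest to ours is due to M{\aa}lqvist and Peterseim \cite{MP15}. Their space, attached to a coarse mesh of size $H$, has eigenvalue error $\Oh(H^4)$ and costs one fine solve times a power of $|\log H|$. The gamblet transform \cite{Owhadi}, used for eigenvalue problems in \cite{XZO}, is a multilevel construction of this kind with cost $\Oh(N\log^{2d+1}N)$.

Here we show that the fine-grid work can be made linear in $N$, independent of $K$ and of the gaps, and local. We use linear elements on shape regular meshes with geometrically growing numbers of elements, as specified in Section \ref{sec:fem}. No mesh has to be quasi-uniform, the local sizes of different meshes need not be comparable, and no linear solver is assumed.
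\begin{itemize}
\item Under the approximation hypothesis (\ref{eq:fmg}) of full multigrid type, the first $K$ eigenvalues are computed to discretization accuracy with $\Oh(N+K^3N^\theta)$ work, for any fixed $\theta>0$ (Corollary \ref{cor:opt}). Thus the first $N^{(1-\theta)/3}$ eigenvalues together cost $\Oh(N)$.
\item If, in addition, the meshes are quasi-uniform and are refitted in a bounded number of layers around a moving Lipschitz interface, the new eigenvalues cost $\Oh(N^{1-1/d}+K^3N^\theta)$. For moderate $K$ this is less than one multiplication by the stiffness matrix (Corollary \ref{cor:move}).
\item On a single mesh with element sizes bounded below by a power of $1/N$, the discrete eigenvalues below a fixed bound can be maintained to relative accuracy $N^{-2}$ with polylogarithmic work per replaced element. This needs no approximation hypothesis (Corollary \ref{cor:move}).
\end{itemize}
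We know of no earlier proof of these bounds. The constants depend on the contrast of the coefficient, and all operations are counted in exact arithmetic.

The method runs from fine to coarse. It eliminates the unknowns scale by scale, keeping the spectral parameter as a formal variable and inverting only on patches. The patches have bounded size on the finest scale, so the operator is perturbed by an amount which does not tend to zero with the mesh size. The point is that this perturbation acts only on those parts of a function which the coarser meshes fail to represent. For an eigenfunction, these parts are of the size of the corresponding discretization errors. The coarser meshes serve only to recognize them, which is why the meshes may be unrelated to each other.

Several ingredients are known. Elimination in a multiresolution basis, also for eigenvalues, appears in \cite{BC}, and prediction from cell averages in \cite{Harten}. Level-dependent truncation gives linear complexity for wavelet boundary elements \cite{DHS}. Auxiliary trees of cubes for unstructured meshes are used in \cite{GWX}. Lemma \ref{lem:infsup} is a weighted form of the localization principle of \cite{MP14,Owhadi}, and our Taylor coefficients correspond to the enriched corrections of \cite{KKMW}. Fast local updates were advocated for multigrid in \cite{Brandt}. They were obtained for factorizations of integral operators in \cite{MDHY}, under assumptions on numerical ranks.

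Section \ref{sec:fem} fixes the setting, and Section \ref{sec:tree} transfers the problem to a tree of cubes. Section \ref{sec:step} analyzes one elimination step. Section \ref{sec:multi} defines the augmented subspace and estimates its error and the work. Moving meshes are treated in Section \ref{sec:move}, and Section \ref{sec:concl} concludes.

\section{Finite element method of the eigenvalue problem}\label{sec:fem}

Let $\Omega\subset(0,1)^d$, $d\ge2$, be a polyhedral Lipschitz domain and $V=H_0^1(\Omega)$. Functions are extended by zero outside $\Omega$. Let $\mathcal A$ be a measurable symmetric matrix field with $c_aI\le\mathcal A\le C_aI$, $c_a>0$. We consider
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad
a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\quad b(u,v)=\int_\Omega uv .
\end{equation}
The energy norm is $\|\cdot\|_a$, the $L^2$ norm is $\|\cdot\|$, and $\|\cdot\|_E$ is the $L^2$ norm on a set $E$. The eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, and $U_i$ is the span of the first $i$ members of an orthogonal eigenbasis.

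Let $\T_1,\dots,\T_n$, $n\ge2$, be conforming, uniformly shape regular simplicial meshes of $\Omega$, and let $V_k\subset V$ be the linear finite element space on $\T_k$. The only relation between the meshes concerns their numbers $N_k$ of elements:
\begin{equation}\label{eq:meshes}
N_1\le C_0,\qquad N_k\le C_0\beta^{-d(n-k)}N,\qquad N:=N_n,\quad\beta>1 .
\end{equation}
The letters $c$, $C$ denote positive constants which depend only on $\Omega$, $c_a$, $C_a$, $C_0$, $\beta$ and the shape regularity.

For a finite dimensional space $X\subset V$, let $\lambda_{i,X}$ be the $i$-th Ritz value of (\ref{eq:evp}), with $\lambda_{i,X}=\infty$ if $i>\dim X$. The discrete eigenvalues are $\bar\lambda_i=\lambda_{i,V_n}$, and $\bar U_i$ is the discrete counterpart of $U_i$. We put
\[
\delta(u,X)=\inf_{v\in X}\|u-v\|_a,\qquad \delta(U,X)=\sup_{u\in U,\ \|u\|_a=1}\delta(u,X).
\]
The following estimates are standard (cf. \cite{KO}).

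\begin{lemma}\label{lem:ritz}
We have
\begin{equation}\label{eq:ritz}
0\le1-\lambda_i/\lambda_{i,X}\le\delta(U_i,X)^2 .
\end{equation}
If $X\subset V_n$, the same holds with $\bar\lambda_i$ and $\bar U_i$. If $(\lambda,u)$ solves (\ref{eq:evp}) and $X_g$ is spanned by the Ritz functions with $|1/\lambda_{i,X}-1/\lambda|<g$, then $\delta(u,X_g)\le(1+1/(g\lambda_1))\,\delta(u,X)$.
\end{lemma}
\begin{proof}
Define $\mathcal K$ by $a(\mathcal Ku,v)=b(u,v)$, and let $P$, $E$ be the $a$-orthogonal projections onto $X$ and $U_i$. The $i$-th largest eigenvalue of $P\mathcal KP$ is $1/\lambda_{i,X}$, and $P\mathcal KP\ge\lambda_i^{-1}PEP$. The operators $PEP$ and $EPE$ have the same nonzero eigenvalues, and $EPE\ge1-\delta(U_i,X)^2$ on $U_i$. The min-max principle gives (\ref{eq:ritz}), and the same argument applies within $V_n$. The last assertion follows from $(P\mathcal KP-\lambda^{-1})Pu=-P\mathcal K(I-P)u$.
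\end{proof}

The input of our algorithms consists of the meshes and the integrals $\int_T\mathcal A$, $T\in\T_n$. We assign unit cost to arithmetic operations, comparisons, integer parts and logarithms, and to a table access through the sizes and coordinates of cubes. As usual, a dense symmetric eigenvalue problem of order $M$ is charged $\Oh(M^3)$.

\section{Transfer to a tree of cubes}\label{sec:tree}

Write $h_T=\operatorname{diam}T$. Each mesh has a $1$-Lipschitz size function $h_k$ on $\Omega$ with $ch_T\le h_k\le h_T$ on $T\in\T_k$. Indeed, we take a small fixed multiple of the continuous piecewise linear function whose value at a vertex is the smallest adjacent diameter.

By a \emph{cube} we mean a half-open cube which meets $\Omega$ and arises from the root $[0,1)^d$ by repeated subdivision into $4^d$ children. Its side is $\ell(Q)$ and its center is $c_Q$. The inclusion $Q\subset\Omega$ is understood up to null sets. Let $\sigma\ge\sqrt d$ be a large constant, depending only on $d$ and the shape regularity. We say that $\T_k$ \emph{resolves} $Q$ if $h_k\le\sigma\ell(Q)$ at some point of $Q\cap\Omega$. It then resolves all ancestors of $Q$.

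A cube is \emph{split} if $\T_n$ resolves it. The \emph{tree cubes} are the root and the children of split cubes. A tree cube which is not split is a \emph{leaf}. The leaves cover $\Omega$, and we define the function $h$ by $h=\ell(Q)$ on each leaf $Q$.

\begin{lemma}\label{lem:tree}
{\rm(i)} We have $\sigma h<h_n\le8\sigma h$ on $\Omega$.

{\rm(ii)} If $Q$ is split, every cube of the same side which contains a point of $\Omega$ within distance $2\sigma\ell(Q)$ of $Q$ is a tree cube.

{\rm(iii)} The mesh $\T_k$ resolves at most $CN_k$ cubes.
\end{lemma}
\begin{proof}
Assertion (i) holds because $h_n$ is $1$-Lipschitz and the parent of a leaf is split. At the point in (ii) we have $h_n\le4\sigma\ell(Q)$, so the parent of the cube in question is split.

For (iii), we may disregard the boundedly many cubes of side larger than $c$. By the cone condition, every other resolved cube $Q$ has a cube $Q'\subset\Omega$ of the same side within distance $C\ell(Q)$. This cube is resolved if $\sigma$ is replaced by a larger constant. So it suffices to count the cubes in $\Omega$ which are resolved in the latter sense. Each has $4^d$ children, and hence they are fewer than their unresolved children. Those children are disjoint, and each contributes at least $c$ to $\int_\Omega h_k^{-d}\le CN_k$.
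\end{proof}

Since $N_1\le C_0$, there is $H_0\ge c$ such that $\T_1$ resolves no cube of side at most $H_0$. Let $H\le H_0$ be a power of $1/4$. Put $\ell_j=4^{j-L}H$, where $L\ge0$ is minimal such that no split cube has side at most $\ell_0$. For $0\le j\le L$ we use the following notation.
\begin{itemize}
\item $\Sp_j$ is the set of split cubes of side $\ell_j$.
\item $\mathcal P_j$ is the set of cubes $Q\subset\Omega$ which are tree cubes of side $\ell_j$ or leaves of larger side.
\item $M_j$ is spanned by the indicator functions of $\mathcal P_j$, and $\Pi_j$ is the $L^2$ projection onto $M_j$.
\item $Y_j=M_{j-1}\ominus M_j$ (for $j\ge1$) and $W_j=M_0\ominus M_j$ are $L^2$-orthogonal complements.
\end{itemize}
Thus $\dim M_L\le H^{-d}$. The space $W_j$ consists of the functions of $M_0$ which are supported in $\bigcup\Sp_j$ and have mean zero on each $Q\in\Sp_j$ with $Q\subset\Omega$. The projections $\Pi_{j-1}-\Pi_j$ and $\Pi_0-\Pi_j$ act separately on the cubes of $\Sp_j$. When complex functions occur, all forms are extended bilinearly.

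\subsection{An equivalent problem for piecewise constants}

A \emph{block} $\mathsf B\subset\Omega$ is a $2\times\dots\times2$ array of tree cubes of equal side. Let $\pi_{\mathsf B}v$ be the affine function whose averages over these cubes fit those of $v$ in the least squares sense. It equals $v$ if $v$ is affine on $\mathsf B$.

For $T\in\T_n$, consider the smallest split cube containing the incenter of $T$. By Lemma \ref{lem:tree}(i), its side lies between $ch_T$ and $4h_T/\sigma$. If $\sigma$ is large, Lemma \ref{lem:tree}(ii) extends it to a block $\mathsf B_T\subset T$. Define $Jv\in V_n$ at an interior vertex as the mean of the values of $\pi_{\mathsf B_T}v$ over the adjacent elements. Then $J=J\Pi_0$ is a local, $L^2$-stable projection onto $V_n$ of Cl\'ement type. The usual Poincar\'e and Friedrichs inequalities on element patches give
\begin{equation}\label{eq:J}
\|v-Jv\|_a+\|h^{-1}(v-Jv)\|\le C\delta(v,V_n),\qquad v\in V.
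\end{equation}

For $x,y\in M_0$ and $z\in\mathbb C$ we define
\[
\D x=\big(\mathcal A^{1/2}\nabla Jx,\ h^{-1}(x-\Pi_0Jx)\big),\qquad
\hat a(x,y)=\int_\Omega\D x\cdot\D y,\qquad
f_0(x,y)=\hat a(x,y)-z\,b(Jx,Jy).
\]
The decomposition $M_0=\Pi_0V_n\oplus\ker J$ is orthogonal for $f_0$, so $f_0$ is singular exactly at the discrete eigenvalues. For a real function $\phi$ we put $\tn{x}_\phi=\|e^\phi\D x\|$, and we omit $\phi$ if it is zero. By (\ref{eq:J}), Lemma \ref{lem:tree}(i) and the inverse inequality,
\begin{equation}\label{eq:local}
\tn{\Pi_0v}\le C\|v\|_a\quad(v\in V),\qquad
h_T\|\D x\|_T+\|Jx\|_T\le C\|x\|_{\omega_T}\quad(T\in\T_n),
\end{equation}
where $\omega_T$ consists of a bounded number of element layers around $T$.

For a tree cube $Q\subset\Omega$, let $\chi_Q$ be the image under $\Pi_0$ of a scaled bubble function in $H_0^1(Q)$ with mean one. Elements meeting $Q$ have diameter at most $C\ell(Q)$. Therefore
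\begin{equation}\label{eq:bubble}
\tn{\chi_Q}\le C\ell(Q)^{-1}|Q|^{1/2},\qquad \D\chi_Q=0\ \text{ beyond distance }C\ell(Q)\text{ from }Q .
\end{equation}

\subsection{Prediction from the nonnested meshes}

For $Q\in\Sp_j$, let $k(Q)$ be the largest $k$ such that $\T_k$ does not resolve $Q$. Then $1\le k(Q)<n$, and $k(Q)$ does not increase when we pass to the parent. Let $Q^*$ be the concentric cube of side $(2\sigma+1)\ell_j$.

Every $T\in\T_{k(Q)}$ which overlaps $Q$ has $h_T>\sigma\ell_j$. Shrink $T$ towards a point of $T\cap Q$ until its diameter is $\sigma\ell_j$. If $\sigma$ is large, the resulting simplex contains a block $\mathsf B_{Q,T}\subset T\cap Q^*$ of cubes of side $\ell_j$, by Lemma \ref{lem:tree}(ii). In particular, only boundedly many such $T$ exist. Define $E_jv=\pi_{\mathsf B_{Q,T}}v$ on $Q\cap T$, and $E_jv=0$ outside $\bigcup\Sp_j$. Then $E_j=E_j\Pi_j$. We introduce the details and the tentative prolongation
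\[
D_j=(\Pi_{j-1}-\Pi_j)(I-E_j):L^2(\Omega)\to Y_j,\qquad I_j=I+(\Pi_{j-1}-\Pi_j)E_j:M_j\to M_{j-1}.
\]
They satisfy
\begin{equation}\label{eq:alg}
I_j\Pi_j+D_j=\Pi_{j-1},\qquad D_j=D_j\Pi_{j-1},\qquad D_jI_j=0,\qquad D_j|_{Y_j}=I.
\end{equation}
Moreover $\|D_jv\|_Q\le C\|v\|_{Q^*}$, and
\begin{equation}\label{eq:vanish}
D_jv=0\ \text{ on }Q\quad\text{if } v\in V_{k(Q)}\text{ or if }v\text{ is affine on }Q^*\cap\Omega .
\end{equation}

Let $\Phi_j$ be the set of real functions on $\mathbb R^d$ with Lipschitz constant at most $\alpha/\ell_j$. The constant $\alpha\in(0,1]$ will be fixed in Lemma \ref{lem:infsup}. The constants in the next lemma do not depend on it.

\begin{lemma}\label{lem:bessel}
For $x\in M_0$ we have $\sum_{j=1}^L\ell_j^{-2}\|D_jx\|^2\le C\tn{x}^2$. For $1\le i\le L$, $\phi\in\Phi_i$ and $w\in W_i$,
\begin{equation}\label{eq:bessel}
\ell_i^{-2}\big(\|e^\phi w\|^2+\|e^\phi Jw\|^2\big)+\sum_{j=1}^i\ell_j^{-2}\|e^\phi D_jw\|^2\le C\tn{w}_\phi^2 .
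\end{equation}
\end{lemma}
\begin{proof}
Fix $\widehat Q\in\Sp_i$ and write $x=\Pi_0v+r$ with $v=Jx$, so that $D_jx=D_jv+D_jr$. We first show
\begin{equation}\label{eq:locbessel}
\sum_{j\le i}\ell_j^{-2}\|D_jx\|_{\widehat Q}^2\le C\|\D x\|_{\widehat Q^*}^2 .
\end{equation}
The sets $Q^*$ with $Q\in\Sp_j$, $Q\subset\widehat Q$, lie in $\widehat Q^*$ and have bounded overlap, and $h\le C\ell_j$ on them. Summing a geometric series, we find that $r$ contributes at most $C\|h^{-1}r\|_{\widehat Q^*}^2$.

For $v$ we prove the required $L^2$ case of Dorronsoro's inequality \cite{Dor}. Subtract from $v$ its mean over $\widehat Q^*$, and extend the result to $\tilde v\in H^1(\mathbb R^d)$ with $\|\nabla\tilde v\|\le C\|\nabla v\|_{\widehat Q^*}$. Split $\tilde v=v'+v''$, where $v'$ contains the frequencies $|\kappa|\le1/\ell_j$. By (\ref{eq:vanish}) and the Bramble--Hilbert lemma,
\[
\|D_jv\|_{\widehat Q}^2\le C\big(\ell_j^4\|\nabla^2v'\|^2+\|v''\|^2\big).
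\]
Since $\sum_j\min\{\ell_j^2|\kappa|^4,\ell_j^{-2}\}\le C|\kappa|^2$, Plancherel's theorem yields (\ref{eq:locbessel}). Summation over $\Sp_L$ proves the first assertion.

If $x=w\in W_i$, then $w=(\Pi_0-\Pi_i)(v+r)$, and hence $\|w\|_{\widehat Q}\le C\ell_i\|\D w\|_{\widehat Q^*}$. Here we use the Poincar\'e inequality for $v$ if $\widehat Q\subset\Omega$. Otherwise $v$ vanishes on a fixed fraction of $\widehat Q^*$, and the Friedrichs inequality applies. The oscillation of $\phi$ on $\widehat Q^*$ is bounded, so we may insert the weight in this estimate and in (\ref{eq:locbessel}) and sum over $\Sp_i$. The bound for $Jw$ follows from (\ref{eq:local}), because $h_T\le C\ell_i$ whenever $w$ does not vanish on $\omega_T$.
\end{proof}

\begin{lemma}\label{lem:infsup}
There is a constant $\alpha\ge c$ such that, for $1\le i\le L$, $\phi\in\Phi_i$ and $0\ne w\in W_i$,
\[
\sup_{0\ne w'\in W_i}\frac{|\hat a(w,w')|}{\tn{w'}_{-\phi}}\ge\frac13\tn{w}_\phi .
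\]
\end{lemma}
\begin{proof}
Put $\varpi=e^{2\phi}$ and $g=\Pi_0(\varpi\bar w)$, and let $\varpi_E$ denote the value of $\varpi$ at some point of a set $E$. If $w$ does not vanish on $\omega_T$, then $|\varpi-\varpi_T|\le C\alpha\varpi_Th_T/\ell_i$ within distance $Ch_T$ of $T$. We apply (\ref{eq:local}) to both terms of
\[
\D g-\varpi\D\bar w=\D(g-\varpi_T\bar w)-(\varpi-\varpi_T)\D\bar w
\]
and obtain $\|\D g-\varpi\D\bar w\|_T\le C\alpha\varpi_T\ell_i^{-1}\|w\|_{\omega_T}$.

On $Q\in\Sp_i$ with $Q\subset\Omega$, the function $w$ has mean zero. So the mean of $g$ satisfies $|g_Q|\le C\alpha\varpi_Q|Q|^{-1/2}\|w\|_Q$. The function $w'=g-\sum_Qg_Q\chi_Q$, with the sum taken over these cubes, belongs to $W_i$. By (\ref{eq:bubble}) and (\ref{eq:bessel}),
\[
\|e^{-\phi}(\D w'-\varpi\D\bar w)\|\le C\alpha\ell_i^{-1}\|e^\phi w\|\le C\alpha\tn{w}_\phi .
\]
Choose $\alpha$ with $C\alpha\le1/2$. Then $\tn{w'}_{-\phi}\le\frac32\tn{w}_\phi$ and $|\hat a(w,w')|\ge\frac12\tn{w}_\phi^2$.
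\end{proof}

\section{One elimination step}\label{sec:step}

Let $\epsilon\in(0,1]$ and $\gamma\in(0,1/2]$ be parameters, and let $C_*\ge4/\alpha$ be a constant to be fixed below. For $Q\in\Sp_j$ put
\[
\mu_Q=C_*\log\frac{2}{\epsilon\gamma^{\,n-k(Q)}} .
\]
Functions $1\le m_1\le\dots\le m_L$ on $\mathbb R^d$ are called \emph{admissible radii} if each $\ell_jm_j$ is $1$-Lipschitz and $m_j\ge\mu_Q$ on every $Q\in\Sp_j$. Since $\mu_Q$ does not decrease when we pass to the parent, an admissible choice is
\begin{equation}\label{eq:radii}
m_j(\xi)=\max\Big\{1,\ \max_{Q\in\Sp_j}\big(\mu_Q-\ell_j^{-1}\operatorname{dist}(\xi,Q)\big)\Big\}.
\end{equation}
For any admissible radii, the weights $\tau_j=e^{-\alpha m_j/4}$ satisfy
\begin{equation}\label{eq:tau}
\tau_j\le\tau\epsilon\gamma^{\,n-k(Q)}\ \text{ on }Q\in\Sp_j,\qquad\tau:=2^{-\alpha C_*/4}.
\end{equation}

Choose a real orthonormal basis $\{\psi_\nu\}$ of $Y_j$ such that each $\psi_\nu$ is supported in one cube of $\Sp_j$, whose center we call $c_\nu$. A form $f_j$ on $M_j$ is identified with the operator $F_j$ given by $f_j(x,y)=b(F_jx,y)$.

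\begin{algorithm}[Elimination step]\label{alg:step}
The input is a bilinear form $f_{j-1}$ on $M_{j-1}$.
\begin{enumerate}
\item For each $\nu$, let $Y_j^\nu=\operatorname{span}\{\psi_{\nu'}:|c_{\nu'}-c_\nu|\le\ell_jm_j(c_\nu)/2\}$. Find $g_\nu\in Y_j^\nu$ such that
\[
f_{j-1}(g_\nu,y)=b(\psi_\nu,y)\qquad\forall y\in Y_j^\nu .
\]
Define $G_j$ on $M_{j-1}$ by $G_j\psi_\nu=g_\nu$ and $G_j=0$ on $M_j$.
\item Return $P_j=(I-G_jF_{j-1})I_j$ and the form $f_j(x,y)=f_{j-1}(P_jx,I_jy)$ on $M_j$.
\end{enumerate}
\end{algorithm}

We apply this step for $j=1,\dots,L$, starting from $f_0$. The forms $f_j$ need not be symmetric. Let $S_j$ be the compression of $F_{j-1}$ to $Y_j$. As long as the patch problems are uniquely solvable and $G_j$ is invertible on $Y_j$, we define
\[
\Delta_j=G_j^{-1}-S_j,\qquad R_j=P_1\cdots P_j,\qquad
a_j(x,y)=f_0(x,y)+\sum_{i=1}^jb(\Delta_iD_ix,D_iy)\quad(x,y\in M_0),
\]
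with $R_0=I$ and $a_0=f_0$. The next lemma shows that inexact elimination for $f_0$ is exact elimination for $a_j$. The two forms differ only through the details $D_i$.

\begin{lemma}\label{lem:back}
We have $\Pi_jR_j=I$ and
\begin{equation}\label{eq:back}
a_j(R_jx,y)=f_j(x,\Pi_jy),\qquad x\in M_j,\ y\in M_0 .
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from $\Pi_jP_j=I$. On $M_{j-1}$ put $\tilde f(x,y)=f_{j-1}(x,y)+b(\Delta_jD_jx,D_jy)$. By (\ref{eq:alg}), $D_jP_j=-G_jF_{j-1}I_j$. Hence, for $y\in Y_j$,
\[
\tilde f(P_jx,y)=b(F_{j-1}I_jx,y)-b\big((S_j+\Delta_j)G_jF_{j-1}I_jx,y\big)=0 .
\]
For $y\in M_j$ we have $\tilde f(P_jx,I_jy)=f_j(x,y)$, since $D_jI_j=0$. Thus $\tilde f(P_jx,y)=f_j(x,\Pi_jy)$ for all $y\in M_{j-1}$. Finally, $D_jR_{j-1}=D_j$, and induction gives $a_j(R_jx,y)=\tilde f(P_jx,\Pi_{j-1}y)$ for $y\in M_0$.
\end{proof}

\begin{theorem}\label{thm:stab}
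There are constants $C_*$, $C_1$ and $c_*\in(0,1]$ with the following property. For admissible radii and $|z|\le\rho:=c_*H^{-2}$, the operators $P_j$ and $\Delta_j$, $1\le j\le L$, are well defined and analytic in $z$, and
\begin{equation}\label{eq:Delta}
\ell_j^2\|e^\phi\Delta_jy\|\le C_1\|e^\phi\tau_jy\|,\qquad y\in Y_j,\ \phi\in\Phi_{j+1}.
\end{equation}
Moreover $\operatorname{Re}a_L(w,\bar w)\ge\frac56\tn{w}^2$ for $w\in W_L$.
\end{theorem}
\begin{proof}
We argue by induction on $j$. In this proof, $c$ and $C$ are independent of $C_1$, $C_*$ and $c_*$. Suppose that (\ref{eq:Delta}) holds below level $j$, and let $\phi\in\Phi_j$. By (\ref{eq:tau}), (\ref{eq:bessel}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pert}
|(a_{j-1}-\hat a)(w,w')|\le C(c_*+C_1\tau)\tn{w}_\phi\tn{w'}_{-\phi}\le\tfrac16\tn{w}_\phi\tn{w'}_{-\phi},\qquad w,w'\in W_j,
\end{equation}
provided that $c_*$ and $C_1\tau$ are small. The number of levels does not enter here. By Lemma \ref{lem:infsup}, $a_{j-1}$ has inf-sup constant at least $1/6$ in these norms, both on $W_j$ and on $W_{j-1}$.

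\emph{The exact block.} For $y\in Y_j$ put $w_y=R_{j-1}y$ and $\hat y=\sum y|_Q\,\chi_Q$, the sum being over the cubes of side $\ell_{j-1}$ in $\mathcal P_{j-1}$. Both functions lie in $W_j$ and are mapped to $y$ by $\Pi_{j-1}$. Thus $w_y-\hat y\in W_{j-1}$, while $a_{j-1}(w_y,\cdot)$ vanishes on $W_{j-1}$ by (\ref{eq:back}). The inf-sup condition on $W_{j-1}$ and (\ref{eq:bubble}) give
\[
\tn{w_y}_\phi\le C\tn{\hat y}_\phi\le C\ell_j^{-1}\|e^\phi y\| .
\]
Conversely, $\|e^\phi y\|\le C\|e^\phi w_y\|\le C\ell_j\tn{w_y}_\phi$ by (\ref{eq:bessel}). Identity (\ref{eq:back}) also yields
\begin{equation}\label{eq:Sid}
a_{j-1}(w_y,w')=b(S_jy,w'),\qquad w'\in W_j .
\end{equation}
We use this in three ways. The choice $w'=\hat y'$ with $y'\in Y_j$ bounds $S_j$ from above. The inf-sup condition on $W_j$ and (\ref{eq:bessel}) give $\tn{w_y}_\phi\le C\ell_j\|e^\phi S_jy\|$. The choice $w'=\overline{w_y}$, with (\ref{eq:pert}) for $\phi=0$, gives coercivity. For $S=\ell_j^2S_j$ we have thus proved
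\begin{equation}\label{eq:S}
c\|e^\phi y\|\le\|e^\phi Sy\|\le C\|e^\phi y\|\quad(\phi\in\Phi_j),\qquad\operatorname{Re}b(Sy,\bar y)\ge c\|y\|^2 .
\end{equation}
In particular, the patch problems are uniquely solvable.

\emph{The patch inverse.} Put $G=\ell_j^{-2}G_j$, $d_{\nu'\nu}=|c_{\nu'}-c_\nu|/\ell_j$ and $m_\nu=m_j(c_\nu)$. Take $\phi=\alpha|\cdot-c_\nu|/\ell_j$ in (\ref{eq:S}). This shows that $|(S^{-1})_{\nu'\nu}|\le Ce^{-\alpha d_{\nu'\nu}}$, and that the distance of $S^{-1}\psi_\nu$ from $Y_j^\nu$ is at most $Ce^{-\alpha m_\nu/2}$. By C\'ea's lemma, $\|(S^{-1}-G)\psi_\nu\|$ obeys the latter bound as well. Since $G_{\nu'\nu}=0$ for $d_{\nu'\nu}>m_\nu/2$, we obtain
\[
|(S^{-1}-G)_{\nu'\nu}|\le Ce^{-\alpha\max\{d_{\nu'\nu},\,m_\nu/2\}}\le Ce^{-\alpha d_{\nu'\nu}/2}\,\tau_j(c_\nu).
\]
Now let $\phi\in\Phi_{j+1}$. Then $|\phi(c_{\nu'})-\phi(c_\nu)|\le\alpha d_{\nu'\nu}/4$ and $\phi+\log\tau_j\in\Phi_j$. Schur's test and (\ref{eq:S}) give
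\[
\|e^\phi(I-GS)y\|\le C\|e^\phi\tau_jSy\|\le C\|e^\phi\tau_jy\|\le C\tau\|e^\phi y\| .
\]
If $C\tau\le1/2$, then $G^{-1}=S(GS)^{-1}$ exists and is bounded in the weighted norm. Since $\ell_j^2\Delta_j=G^{-1}(I-GS)$, estimate (\ref{eq:Delta}) holds with a constant which does not depend on $C_1$. We take this constant as $C_1$, and then choose $C_*$ large and $c_*$ small. This closes the induction.

Only inverses of invertible analytic matrices have been taken, so all operators are analytic in $z$. The last assertion follows as in (\ref{eq:pert}), with $\phi=0$.
\end{proof}

\section{Multilevel augmented subspace method}\label{sec:multi}

Expand $R_L(z)=\sum_{q\ge0}z^qR^{(q)}$. The coefficients are real. For an integer $p\ge1$ we define the augmented subspace
\begin{equation}\label{eq:X}
X=JR^{(0)}M_L+JR^{(1)}M_L+\dots+JR^{(p-1)}M_L\subset V_n,\qquad\dim X\le pH^{-d}.
\end{equation}
Its generating functions are never formed on the fine mesh.

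\begin{algorithm}[Multilevel augmented subspace method]\label{alg:main}
All matrix entries are power series in $z$ and $\zeta$, computed modulo $z^p$ and $\zeta^p$.
\begin{enumerate}
\item Build the tree, the operators $J$ and $I_j$, and the radii. Assemble $f_0$ and the matrices $A_0$, $B_0$ of $a(J\cdot,J\cdot)$ and $b(J\cdot,J\cdot)$ on $M_0$.
\item For $j=1,\dots,L$, compute $P_j$ and $f_j$ by Algorithm \ref{alg:step}, and put
\[
A_j=P_j(\zeta)^TA_{j-1}P_j(z),\qquad B_j=P_j(\zeta)^TB_{j-1}P_j(z).
\]
\item The coefficients of $z^q\zeta^{q'}$ in $A_L$ and $B_L$ are the blocks of the stiffness and mass matrices for the generating system (\ref{eq:X}). Remove their common null space and solve the resulting eigenvalue problem.
\item If the Ritz function with coefficients $x_0,\dots,x_{p-1}\in M_L$ is wanted, compute it as the coefficient of $z^{p-1}$ in $JP_1\cdots P_L\sum_qz^{p-1-q}x_q$.
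\end{enumerate}
\end{algorithm}

Step 3 is an exact Rayleigh--Ritz procedure. The computed eigenvalues are therefore upper bounds, and the Ritz functions are orthogonal without any orthogonalization on the fine mesh.

\begin{theorem}\label{thm:error}
Let the radii be admissible. Let $U$ be spanned by eigenfunctions of (\ref{eq:evp}), or by discrete eigenfunctions in $V_n$, with eigenvalues at most $\Lambda\le\rho/2$, where $\rho=c_*H^{-2}$. Then
\begin{equation}\label{eq:error}
\delta(U,X)\le C\Big(\delta(U,V_n)+\epsilon\sum_{k=1}^{n-1}\gamma^{\,n-k}\delta(U,V_k)+(\Lambda/\rho)^{p-1/2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $u\in V$, $|z|\le\rho$ and $\Theta(u)=\delta(u,V_n)+\epsilon\sum_{k<n}\gamma^{\,n-k}\delta(u,V_k)$. By Lemma \ref{lem:back}, the function $e=\Pi_0u-R_L(z)\Pi_Lu$ lies in $W_L$ and satisfies
\begin{equation}\label{eq:e}
a_L(e,w)=a_L(\Pi_0u,w)=\big[a(u,Jw)-z\,b(u,Jw)\big]+t_z(u,w),\qquad w\in W_L,
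\end{equation}
where
\[
t_z(u,w)=(a-zb)(Ju-u,Jw)+b\big(h^{-2}\Pi_0(u-Ju),w-\Pi_0Jw\big)+\sum_{j=1}^Lb(\Delta_jD_ju,D_jw).
\]
We have $\|Jw\|\le CH\tn{w}$, and $h\le CH$ on the support of $Jw$. By (\ref{eq:J}), the first two terms of $t_z$ are therefore bounded by $C\delta(u,V_n)\tn{w}$.

For the sum, let $v_k$ be the best approximation of $u$ in $V_k$. By (\ref{eq:vanish}), $D_ju=D_j(u-v_k)$ on every $Q\in\Sp_j$ with $k(Q)=k$. We group the cubes according to $k(Q)$ and use (\ref{eq:tau}), Lemma \ref{lem:bessel} and (\ref{eq:local}):
\[
\sum_j\ell_j^{-2}\|\tau_jD_ju\|^2\le\sum_{k<n}(\epsilon\gamma^{\,n-k})^2\sum_j\ell_j^{-2}\|D_j(u-v_k)\|^2\le C\Theta(u)^2 .
\]
With (\ref{eq:Delta}) and (\ref{eq:bessel}) it follows that $|t_z(u,w)|\le C\Theta(u)\tn{w}$.

Define $\mathcal E(z)u\in W_L$ by $a_L(\mathcal E(z)u,w)=t_z(u,w)$ for all $w\in W_L$. By Theorem \ref{thm:stab}, $\mathcal E(z)=\sum_qz^q\mathcal E^{(q)}$ is analytic and $\tn{\mathcal E(z)u}\le C\Theta(u)$. Equation (\ref{eq:e}) also shows that $\tn{R_L(z)\Pi_Lu}\le C(\|u\|_a+\rho^{1/2}\|u\|)$. Cauchy's estimates give
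\begin{equation}\label{eq:cauchy}
\tn{\mathcal E^{(q)}u}\le C\rho^{-q}\Theta(u),\qquad
\tn{R^{(q)}\Pi_Lu}\le C\rho^{-q}\big(\|u\|_a+\rho^{1/2}\|u\|\big).
\end{equation}

If $u\in U$ is an exact or discrete eigenfunction and $z=\lambda$ is its eigenvalue, the bracket in (\ref{eq:e}) vanishes. Thus $\Pi_0u=R_L(\lambda)\Pi_Lu+\mathcal E(\lambda)u$. Let $\mathcal L:U\to U$ multiply each eigenfunction by its eigenvalue. By linearity,
\begin{equation}\label{eq:series}
\Pi_0u=\sum_{q\ge0}R^{(q)}\Pi_L\mathcal L^qu+\sum_{q\ge0}\mathcal E^{(q)}\mathcal L^qu\qquad\text{for all }u\in U .
\end{equation}
Let $\|u\|_a=1$. Then $\|\mathcal L^qu\|_a\le\Lambda^q$, and $\|\mathcal L^qu\|\le\Lambda^{q-1/2}$ for $q\ge1$. By (\ref{eq:cauchy}), the second sum in (\ref{eq:series}) is bounded by the first two terms of (\ref{eq:error}). The part $q\ge p$ of the first sum is bounded by the third term. The part $q<p$ is mapped into $X$ by $J$. Since $\|Jx\|_a\le\tn{x}$ and $\|u-J\Pi_0u\|_a\le C\delta(u,V_n)$, estimate (\ref{eq:error}) follows.
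\end{proof}

We next count the operations. From now on the constants may also depend on $\gamma$.

\begin{theorem}\label{thm:work}
With the radii (\ref{eq:radii}), Steps 1 and 2 of Algorithm \ref{alg:main} need at most
\begin{equation}\label{eq:work}
Cp^4N\log^{4d}(2/\epsilon)
\end{equation}
operations and storage, independently of $H$ and $L$. The same bound holds for each execution of Step 4.
\end{theorem}
\begin{proof}
\emph{Geometry.} Each $T\in\T_k$ marks the boundedly many cubes $Q$ with $\ell(Q)\le4h_T/\sigma$ which contain a point of $T\cap\Omega$ where $h_k\le\sigma\ell(Q)$. The resolved cubes are the marked ones and their ancestors. By Lemma \ref{lem:tree}(iii), they are found with $\Oh(N_k)$ work. A maximal unresolved cube is comparable in size to the elements which it overlaps, so its list of elements is also found element by element. These bounded lists are passed down to the descendants resolved by $\T_{k+1}$, at cost $\Oh(N_{k+1})$.

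Every cube with $k(Q)=k$ is resolved by $\T_{k+1}$. Hence it has received its list, and
\begin{equation}\label{eq:count}
\#\{Q:k(Q)=k\}\le CN_{k+1}.
\end{equation}
Finding $k(Q)$ takes $n-k(Q)$ tests. The entries of $J$, $I_j$, $f_0$, $A_0$ and $B_0$ require a bounded number of polynomial integrals over polytopes per cube. By (\ref{eq:meshes}), all this costs $\Oh(N)$. The radii are needed only at the centers of split cubes, and $Q$ influences at most $C\mu_Q^d$ of them.

\emph{Sparsity.} All matrices are taken in the bases of indicator functions. Call a pair of leaves \emph{initial} if it is coupled in $f_0$, $A_0$ or $B_0$. The union of such a pair has diameter at most $C$ times the smaller side.

Let $d_j$ be the length metric on $\mathbb R^d$ with density $1/r_j$, where $r_j=\ell_jm_j$. Then $d_j\le d_{j-1}/4$. Since $r_j$ is $1$-Lipschitz, $|\xi-\xi'|\le r_j(\xi)/2$ implies $d_j(\xi,\xi')\le1$, and
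\begin{equation}\label{eq:metric}
d_j(\xi,\xi')\le t\quad\text{implies}\quad r_j(\xi')\le e^tr_j(\xi),\qquad|\xi-\xi'|\le e^tr_j(\xi).
\end{equation}
The \emph{$j$-range} of an entry is the $d_j$-diameter of the union of its two cubes. Let $t_j$ bound the $j$-ranges of the nonzero entries of $f_j$ at noninitial pairs, with $t_0=0$.

Call a cube of $\mathcal P_{j-1}$ \emph{active} in step $j$ if it has side $\ell_{j-1}$, that is, if it is a child of a cube in $\Sp_j$. The rows of $I_j$ and $P_j$ for all other cubes are unit rows. Hence an entry between two inactive cubes is carried over in place, at no cost. An entry of $f_{j-1}$ which involves an active cube has $j$-range at most $t_{j-1}/4+C$, whether it is initial or not. The entries of $G_j$ and of the active rows of $I_j$ have $j$-range at most $C$. So the active rows of $P_j$ have $j$-range at most $t_{j-1}/4+C$, and
\[
t_j\le t_{j-1}/2+C .
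\]
Thus $t_j\le C$. The corresponding bounds for $A_j$ and $B_j$ then satisfy $t_j'\le t_{j-1}'/4+C$ and are also uniform.

\emph{Operation count.} Let $Q\in\Sp_j$ and $m=m_j(c_Q)$. By (\ref{eq:metric}), a $d_j$-ball of bounded radius around $c_Q$ contains at most $Cm^d$ cubes of $\mathcal P_{j-1}\cup\mathcal P_j$, and $m_j\le Cm$ on it. We charge to $Q$ its patch problems, the rows of $P_j$ for its children, and the at most $Cm^d$ entries of $f_{j-1}$, $A_{j-1}$, $B_{j-1}$ which involve its children. An entry with two active cubes is charged through the first. Each entry contributes to at most $Cm^{2d}$ entries of level $j$. Altogether $Q$ is charged $Cm^{3d}$ operations on truncated series, each of cost at most $Cp^4$. The patch matrices can be inverted over these series because they are invertible at $z=0$.

The maximum in (\ref{eq:radii}) at $c_Q$ is attained by some $Q'\in\Sp_j$ within distance $\mu_{Q'}\ell_j$, and then $m\le\mu_{Q'}$. Each $Q'$ arises from at most $C\mu_{Q'}^d$ cubes $Q$. By (\ref{eq:count}) and (\ref{eq:meshes}),
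\[
\sum_j\sum_{Q\in\Sp_j}m_j(c_Q)^{3d}\le C\sum_j\sum_{Q'\in\Sp_j}\mu_{Q'}^{4d}
\le CN\sum_{k<n}\beta^{-d(n-k)}\big(\log(2/\epsilon)+n-k\big)^{4d}.
\]
This proves (\ref{eq:work}). Step 4 uses each active row of each $P_j$ once and then applies $J$.
\end{proof}

\begin{corollary}\label{cor:opt}
Fix $\theta>0$. Suppose that numbers $\delta_i\ge1/N$ satisfy
\begin{equation}\label{eq:fmg}
\delta(U_i,V_k)\le\beta^{\,n-k}\delta_i,\qquad1\le k\le n,\quad1\le i\le K .
\end{equation}
Then the parameters of Algorithm \ref{alg:main} can be chosen, without knowledge of the $\delta_i$, such that
\[
\delta(U_i,X)\le C\delta_i,\qquad0\le\frac{\lambda_{i,X}-\lambda_i}{\lambda_{i,X}}\le C\delta_i^2,\qquad1\le i\le K,
\]
where the quotient is read as $1$ if $\lambda_{i,X}=\infty$. The total work for the $K$ eigenvalues is $\Oh(N+K^3N^\theta)$, and each Ritz function costs $\Oh(N)$ more. The constants in the work depend also on $\theta$.
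\end{corollary}
\begin{proof}
Comparison with a cube contained in $\Omega$ gives $\lambda_K\le\Lambda:=CK^{2/d}$. Take $\epsilon=1$, $\gamma=1/(2\beta)$ and $p=\lceil3d/(2\theta)\rceil+1$. Let $H\le H_0$ be the largest power of $1/4$ with $\Lambda/\rho\le\frac12N^{-2\theta/(3d)}$. Each of the three terms in parentheses in (\ref{eq:error}) is then at most $\delta_i$, and Lemma \ref{lem:ritz} applies. The problem in Step 3 has order at most $pH^{-d}=\Oh(KN^{\theta/3})$. Theorem \ref{thm:work} bounds the remaining work.
\end{proof}

\begin{remark}
Let $\eta_a(V_k)$ be the largest energy error in $V_k$ for a boundary value problem whose right-hand side has $L^2$ norm one. Then $\delta(U_i,V_k)\le\sqrt{\lambda_i}\,\eta_a(V_k)$. So (\ref{eq:fmg}) follows from a geometric bound on $\eta_a(V_k)$ of the kind assumed in \cite[Section 4]{DXZZ}. In particular, suppose that $\eta_a(V_k)\le C\beta^{\,n-k}N^{-1/d}$, which is the optimal rate for meshes fitted to a curved interface (see \cite{LMWZ} for conditions). Then the relative eigenvalue error is at most $C\lambda_iN^{-2/d}$, which is also the standard bound for $V_n$ itself. Gaps enter only when individual eigenfunctions are to be separated, as in Lemma \ref{lem:ritz}.
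\end{remark}

\section{Moving meshes and interfaces}\label{sec:move}

Consider an old and a new configuration, each consisting of a coefficient and $n$ meshes as in Section \ref{sec:fem}, with the same constants. An element is \emph{changed} if it belongs to only one of the two versions of $\T_k$, or if it belongs to $\T_n$ and the coefficient on it differs. The changed elements are the input of an update. We keep $H$, $p$, $\epsilon$ and $\gamma$ fixed, and we choose size functions, blocks and bases by fixed local rules. Empty levels may be added at the fine end, so both configurations have the same $L$.

\begin{theorem}\label{thm:update}
In each of the following cases there are admissible radii for which (\ref{eq:work}) remains valid and the stored result of Steps 1 and 2 can be updated with the stated work. The outcome equals that of a new computation, so Theorem \ref{thm:error} applies after any number of updates.

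{\rm(a)} Let $n=2$ with $\T_1$ fixed. Suppose that at most $s$ elements are changed and that all diameters are at least $h_{\min}\in(0,1]$. Then the work is at most
\[
Cp^4s\log(2/h_{\min})\log^{4d}(2/\epsilon).
\]

{\rm(b)} Suppose that the elements of $\T_k$ have diameters comparable to $\beta^{\,n-k}\bar h$, where $\bar h\le1$, and that the changed ones lie within distance $C\beta^{\,n-k}\bar h$ of a set $\Gamma$. Let $\mathcal N(r)$ be the least number of balls of radius $r$ covering $\Gamma$. Then, with a constant depending also on those in these assumptions, the work is at most
\[
Cp^4\log^{4d}(2/\epsilon)\sum_{i\ge0,\ 4^i\bar h\le1}(1+i)^{4d}\,\mathcal N(4^i\bar h).
\]
\end{theorem}
\begin{proof}
We use radii which are constant in space. In case (a), $k(Q)=1$ for all $Q$, and we take $m_j=C_*\log(2/(\epsilon\gamma))$. In case (b), a cube $Q\in\Sp_j$ is resolved by $\T_{k(Q)+1}$, so that
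\begin{equation}\label{eq:kQ}
\beta^{\,n-k(Q)}\bar h\le C\ell_j .
\end{equation}
Hence $m_j=C\big(\log(2/\epsilon)+\log_+(\ell_j/\bar h)\big)$ is admissible. Only levels with $\ell_j\ge c\bar h$ are nonempty, and $\#\Sp_j\le\ell_j^{-d}$. In both cases the sum of the charges $Cp^4m_j^{3d}$ satisfies (\ref{eq:work}).

In case (a), let $Z_j$ be the union of the changed elements of diameter at most $C\ell_j$, with a large constant $C$. In case (b), let $Z_j=\Gamma$. The \emph{data of level $j$} are the set $\Sp_j$, the active rows of $I_j$, and the entries of $f_0$, $A_0$, $B_0$ which involve a leaf of side $\ell_{j-1}$. Near a cube which is split in either configuration, these data depend only on elements of diameter at most $C\ell_j$ within distance $C\ell_j$, and in case (a) on the fixed mesh $\T_1$. This follows from Lemma \ref{lem:tree}(i) and (\ref{eq:kQ}). So the data of level $j$ change only within distance $C\ell_j$ of $Z_j$. To update them, we store for each mesh and cube the number of its marks and of its resolved children, and correct these counters from the changed elements upwards. The element lists and $J$ are recomputed locally.

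By the proof of Theorem \ref{thm:work}, step $j$ reads only entries which involve an active cube. No later step alters these entries, and step $j$ acts on the other entries only by adding contributions. We keep all entries in memory. For each $Q\in\Sp_j$ we also keep a \emph{record}, consisting of its patch solutions, its rows of $P_j$ and the contributions charged to it. The record depends only on data and entries within distance $Cr_j$ of $Q$, where $r_j=\ell_jm_j$. It contributes only to entries within that distance.

Suppose that the records of each level $i<j$ change only within distance $tr_i$ of $Z_i$. We have $Z_i\subset Z_j$ and $r_i\le r_j/4$. Therefore the records of level $j$ change only within distance $(t/4+C)r_j$ of $Z_j$. By induction, one constant $t$ serves for all levels.

For $j=1,\dots,L$ we recompute these records, subtract their old contributions and add the new ones. There are at most $Csm_j^d$ such records in case (a), and at most $C\mathcal N(\ell_j)m_j^d$ in case (b). Each costs $Cp^4m_j^{3d}$, which dominates the geometric work. In case (a) there are at most $C\log(2/h_{\min})$ nonempty levels. Summation over the levels gives both bounds.
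\end{proof}

\begin{corollary}\label{cor:move}
{\rm(a)} In case (a) of Theorem \ref{thm:update}, let $N\ge2$ bound the number of elements of the fine meshes, let $\log(1/h_{\min})=\Oh(\log N)$, and let $\Lambda\ge1$. After a setup of cost $\Oh(N\log^{4d+4}N)$, each update yields all discrete eigenvalues $\bar\lambda_i\le\Lambda$ with relative error at most $N^{-2}$ in
\[
\Oh\big(s\log^{4d+5}N+\Lambda^{3d/2}\log^3N\big)
\]
operations.

{\rm(b)} In case (b), let $\mathcal N(r)=\Oh(r^{1-d})$, as holds for a finite union of compact Lipschitz interfaces. If the new configuration satisfies (\ref{eq:fmg}), its first $K$ eigenvalues are obtained with the accuracy of Corollary \ref{cor:opt} in $\Oh(N^{1-1/d}+K^3N^\theta)$ operations.
\end{corollary}
\begin{proof}
For (a), take $\gamma=1/2$, $\epsilon=c/N$, $p=\lceil C\log N\rceil$ and the largest admissible $H$ with $\Lambda\le\rho/2$. Since $\delta(\bar U_i,V_n)=0$, Theorem \ref{thm:error} gives $\delta(\bar U_i,X)\le1/(2N)$, and Lemma \ref{lem:ritz} applies. The problem in Step 3 has order $\Oh(\Lambda^{d/2}\log N)$.

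For (b), use the parameters of Corollary \ref{cor:opt}. The sum in Theorem \ref{thm:update}(b) is $\Oh(\bar h^{1-d})=\Oh(N^{1-1/d})$, because $d\ge2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the usual approximation hypothesis of full multigrid, one sweep of linear cost over nonnested shape regular meshes reduces the computation of many eigenvalues to a single small problem, without loss in the order of accuracy and without any condition on the gaps. When a mesh or an interface changes locally, only the affected part of the sweep is repeated.

The results are asymptotic, and we report no numerical experiments. The constants have not been optimized and depend on the contrast $C_a/c_a$. Anisotropic elements are not covered. Rounding errors are not analyzed, and the generating system (\ref{eq:X}) may be ill conditioned.

\end{document}
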